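# Sharp Dimension Exponents for Monotone Stochastic Optimization under Censored Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An online-to-offline reduction learns to solve a stochastic optimization problem by repeatedly calling an algorithm designed for known distributions. Hu and Ghuge (2026) obtain regret $\widetilde O(\sqrt{nT})$ over $T$ rounds for strongly monotone problems with $n$ inputs, provided that probed inputs are observed exactly. Under *censored feedback*, a probe reveals only the minimum of the input and a level chosen by the policy, as when a seller sees sales rather than demand. The known reduction for this model requires finite supports, and its regret is linear in $n$ and polynomial in the support size.

We remove the polynomial dependence on the support size and determine the best exponent of $n$. For every up-monotone problem and every approximation oracle, we obtain approximation regret $\widetilde O(n^{3/4}\sqrt T)$, with logarithmic dependence on the size of a known support. Under strong monotonicity, the bound holds for arbitrary distributions. No algorithm can improve the exponent $3/4$: on one strongly monotone problem with known auxiliary randomness, every learner has linear regret for $\widetilde\Omega(n^{3/2})$ rounds. Censored feedback is therefore polynomially harder than semi-bandit feedback. In contrast, if the oracle's continuation values are monotone, we obtain the optimal rate $\widetilde O(\sqrt{nT})$ for arbitrary distributions. This case includes revenue management, allocation with monotone payoffs, and sequential first-price auctions.

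**Keywords.** Online learning, censored feedback, online-to-offline reductions, stochastic optimization.

## 1 Introduction

Most algorithms for sequential decisions under uncertainty take the distributions of their random inputs as part of the instance. Agarwal, Ghuge, Nagarajan and Zhuo (2026) show that this requirement can be dropped for monotone problems: any offline approximation algorithm yields a learner with regret of order $\sqrt T$. For strongly monotone problems, Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) sharpen the guarantee to the optimal $\widetilde O(\sqrt{nT})$.

These sharper results assume semi-bandit feedback, in which a probe reveals the full realization. Several motivating applications do not provide it. An airline that offers ten seats and sells all of them does not learn how many customers it turned away. The winner of a first-price auction often does not see the competing bids. Agarwal et al. treat such feedback for distributions on $k$ points, with regret linear in $n$ and polynomial in $k$. This leaves a basic question: *What does censoring cost in monotone stochastic optimization?*

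We show that the polynomial dependence on $k$ is unnecessary, and that the cost in $n$ depends on the kind of monotonicity available. With monotone continuation values, censoring costs only logarithmic factors. For strongly monotone problems, it raises the best exponent of $n$ from $1/2$ to exactly $3/4$. The exponent $3/4$ remains achievable when only the optimal value is monotone and the offline algorithm is an arbitrary black box.

**Organization.** We first give the model, results, preliminaries and related work. Section 2 constructs our estimator and proves the $\sqrt{nT}$ bound. Section 3 proves the upper and lower bounds with exponent $3/4$. Section 4 gives applications, and Section 5 lists open questions.

### 1.1 Problem Setup

**Stochastic optimization.** Each item $i\in[n]$ has an independent value $X_i\sim D_i$ on $[0,1]$. Write $\mathbf D=\prod_iD_i$. A *probe* $(i,c)$ reveals $\min\{X_i,c\}$, where $c\in[0,1]$ is the *censoring level*. The choice $c=1$ gives a full observation.

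A policy $\sigma$ adaptively chooses probes, at most one per item, and then stops. It may contain *chance moves*, which represent inputs of known distribution, such as a random arrival order. The learner sees their outcomes but cannot choose them. Our upper bounds hold with or without chance moves, and our lower bound uses them.

The reward lies in $[0,1]$ and is determined by the transcript. We write $R(\sigma\mid\mathbf P)$ for its expectation under a product distribution $\mathbf P$. The optimal value is $\mathrm{OPT}(\mathbf P)=\sup_{\sigma\in\mathcal C}R(\sigma\mid\mathbf P)$, where the feasible class $\mathcal C$ does not depend on $\mathbf P$. For $\alpha\in(0,1]$, an *$\alpha$-approximation oracle* $\mathcal O$ satisfies $R(\mathcal O(\mathbf P)\mid\mathbf P)\ge\alpha\,\mathrm{OPT}(\mathbf P)$. The coins of a randomized oracle are treated as an initial chance move. All maps are assumed measurable.

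**The online censored setting.** In each round $t\in[T]$, the learner executes a policy $\sigma^t$ on a fresh draw from the unknown $\mathbf D$ and sees only the transcript. Its $\alpha$-regret is
$$
\alpha\text{-}R(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}(\mathbf D)-R(\sigma^t\mid\mathbf D)\big).
$$
We write $R(T)$ when $\alpha=1$. All bounds scale linearly with the range of the reward.

### 1.2 Results and Techniques

Write $P\preceq Q$ if $F_P\ge F_Q$ pointwise, and extend this order coordinatewise to products.

Fix a policy and a product distribution $\mathbf P$. For a history $h$, let $W(h)$ be the expected final reward when the policy continues from $h$ and the unprobed items are drawn from $\mathbf P$. This is defined even if $h$ has probability zero under $\mathbf P$. If the next probe is $(i,c)$, its *continuation function* is
$$
g(y)=W\big(h\oplus\min\{y,c\}\big),
$$
where $\oplus$ appends the observation. Thus $g$ is constant on $[c,1]$, and $W(h)=\int g\,dP_i$.

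**Definition 1.1 (Monotonicity).** A problem is *(weakly) up-monotone* if $\mathbf P\preceq\mathbf Q$ implies $\mathrm{OPT}(\mathbf P)\le\mathrm{OPT}(\mathbf Q)$. An oracle $\mathcal O$ is

- *strongly monotone* if $R(\mathcal O(\mathbf P)\mid\mathbf Q)\ge R(\mathcal O(\mathbf P)\mid\mathbf P)$ whenever $\mathbf P\preceq\mathbf Q$;
- *sequentially monotone* if, for every $\mathbf P$, all continuation functions of $\mathcal O(\mathbf P)$ under $\mathbf P$ are nondecreasing.

Up-monotonicity and strong monotonicity are as in Hu and Ghuge (2026). Sequential monotonicity implies strong monotonicity, because it makes $W$ a submartingale under every $\mathbf Q\succeq\mathbf P$. It holds in the two situations in which strong monotonicity is usually verified: policies whose realized reward is coordinatewise nondecreasing, and dynamic programs whose value is nondecreasing in the latest observation.

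**Theorem 1.2 (Informal).** *For an up-monotone problem with a sequentially monotone $\alpha$-approximation oracle, there is a learner with expected $\alpha$-regret $\widetilde O(\sqrt{nT})$ under censored feedback, for arbitrary distributions.*

The $n$-armed Bernoulli bandit is a special case, so this rate is optimal up to logarithms for all $T\ge n$ (Auer et al., 2002).

**Theorem 1.3 (Informal).** *For every up-monotone problem on a known support of size $k$ and every $\alpha$-approximation oracle, there is a learner with expected $\alpha$-regret $\widetilde O(n^{3/4}\sqrt T)$ under censored feedback, with only logarithmic dependence on $k$. For a strongly monotone oracle, the bound holds for arbitrary distributions.*

The learners in both theorems call the oracle once per round.

**Theorem 1.4 (Informal).** *There is a strongly monotone problem on which every learner with censored feedback has regret $\Omega(T)$ up to horizon $T=\Theta((n/\log n)^{3/2})$.*

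Hence no algorithm has a guarantee $\widetilde O(n^b\sqrt T)$ with $b<3/4$. In particular, reaching a small constant average regret on strongly monotone problems takes $\widetilde\Theta(n^{3/2})$ rounds with censoring, compared with $\widetilde\Theta(n)$ without it. Hu and Ghuge also encounter the exponent $3/4$, as a limitation of their particular algorithm under bounded variation. Here it is an information-theoretic limit.

**Estimation.** The policy controls the censoring levels, and may keep moving them just past the region where data are plentiful. Consequently, no bound on the estimation error in terms of the number of earlier probes is possible. We prove that the usual bound nevertheless holds *after sorting*: the $r$th worst error below the censoring level is, up to logarithms, the Bernstein error of $r$ uncensored samples (Theorem 2.2). The estimator adds lower confidence bounds along chains of observed values.

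**The exponent $3/4$.** Without monotone continuation values, we can pay for an optimistic error of size $\varepsilon$ in two ways. Spreading it smoothly over each distribution costs about $\varepsilon\sqrt n$ per round. Placing it exactly where it is needed costs $\varepsilon$ on each of about $1/\varepsilon^2$ probes per item. The totals $T\varepsilon\sqrt n$ and $n/\varepsilon$ balance at $n^{3/4}\sqrt T$.

An arbitrary oracle may also overfit the distribution it receives. We prevent this by moving probability toward values on which its earlier policies did poorly, while remaining optimistic.

The lower bound makes both costs unavoidable. It uses about $\sqrt n$ gates, each of which takes about $n$ rounds to learn. Censoring hides every gate until the preceding one has been passed.

### 1.3 Preliminaries

Throughout, $C$ denotes an absolute constant whose value may change, and
$$
\lambda=10\log(2nT),\qquad \phi_\rho(u)=\sqrt{2\rho u(1-u)}+\rho .
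$$
By Bernstein's inequality, the mean $\widehat p$ of $N$ independent Bernoulli$(p)$ variables satisfies
$$
\Pr\big(|\widehat p-p|>\phi_{\lambda/N}(p)\big)\le2e^{-\lambda}.\tag{1}
$$
We write $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance and $d_{\rm TV}$ for total variation distance.

**Lemma 1.5 (Shading; Guo et al., 2021, as stated in Hu and Ghuge, 2026, Section 1.3).** *Let $D$ be a distribution on $[0,1]$ with CDF $F$, and let $\gamma>0$. There is a distribution $\bar D$ on $[0,1]$ whose CDF on $[0,1)$ is $\max\{0,F-\phi_\gamma(F)\}$, and $H^2(D,\bar D)\le C\gamma\log(e+1/\gamma)$.*

**Lemma 1.6.** *If $|f|\le2$ and $0<\eta\le1$, then*
$$
\int f\,d(Q-P)\le\eta\int f^2dP+\frac{6H^2(P,Q)}\eta,\qquad
\int f^2dQ\le2\int f^2dP+16H^2(P,Q).
$$

*Proof.* Let $p,q$ be densities and put $d=\sqrt q-\sqrt p$. Then $f(q-p)=2f\sqrt p\,d+fd^2\le\eta f^2p+(1/\eta+2)d^2$ and $q\le2p+2d^2$. Integrate, using $\int d^2=2H^2(P,Q)$. ∎

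**Lemma 1.7 (Information projection; Csiszár, 1975).** *Let $\bar P$ have full support on a finite set, and let $P$ minimize $\mathrm{KL}(\cdot\,\|\,\bar P)$ over a nonempty closed convex set $\mathcal K$ of distributions. Then $\mathrm{KL}(U\|P)\le\mathrm{KL}(U\|\bar P)$ for all $U\in\mathcal K$.*

### 1.4 Further Related Work

The closest result is the censored-feedback reduction of Agarwal et al. (2026), whose scheme of calling the oracle on a dominating distribution we follow. The auxiliary shaded distribution comes from Guo et al. (2021) and Hu and Ghuge (2026). Harada, Kawase and Sumita (2026) treat non-monotone problems under semi-bandit feedback. Both they and Hu and Ghuge integrate errors over level sets and telescope squared continuation values. Lemmas 2.3 and 2.4 are variants of these arguments.

Estimating a distribution piece by piece from censored data goes back to Kaplan and Meier (1958). Optimistic versions appear in Ganchev et al. (2009), Abernethy, Amin and Zhu (2016), and Lyu, Zhang and Xin (2024). The nearest precursor of our estimator is the interval splitting of Han, Zhou and Weissman (2020), which works on a grid and gives $\widetilde O(\sqrt T)$ regret for a single repeated first-price auction. Theorem 2.2 needs no grid, and its variance-sensitive form lets us combine the errors of many items.

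The reweighting in Section 3.3 uses the Prod update (Cesa-Bianchi, Mansour and Stoltz, 2007) with fixed share (Herbster and Warmuth, 1998). Related ideas are the use of multiplicative weights against adaptive queries (Hardt and Rothblum, 2010) and the training of a model against a planner's responses (Ross and Bagnell, 2012; Dann, Mansour and Mohri, 2026).

## 2 Sequentially Monotone Stochastic Optimization

**Theorem 2.1.** *Consider an up-monotone problem with a sequentially monotone $\alpha$-approximation oracle. For every $\mathbf D$, Algorithm 1 below satisfies*
$$
\mathbb E[\alpha\text{-}R(T)]\le C\sqrt{nT}\,\log^4(2nT).
$$

We first construct the estimator for one item. We then charge the regret to individual probes.

### 2.1 Constructing Optimistic Distributions

Fix an item with distribution $D$ and CDF $F$. Number its probes $s=1,2,\dots$; there are at most $T$. Probe $s$ has censoring level $c_s$ and value $X_s=F^{-1}(\xi_s)$. Here $F^{-1}(\xi)=\min\{x:F(x)\ge\xi\}$, and $\xi_s$ is uniform on $(0,1)$ and independent of everything preceding it, including $c_s$.

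A *landmark* is either the point $-1$ or a value $X_s<c_s$ that has been observed. For landmarks $a<b$, a probe *tests* $(a,b]$ if it occurs after both landmarks have appeared and its level exceeds $b$. Each test reveals whether the value lies in $(a,b]$.

Let $\widehat p_N$ be the frequency of this event in the first $N$ tests, and put
$$
\underline p_N=\min\{q\in[0,1]:|\widehat p_N-q|\le\phi_{\lambda/N}(q)\}.
$$
Let $L(a,b)$ be the largest $\underline p_N$ obtained so far, or $0$ if there has been no test. Using the first $s-1$ probes, define the distribution $E_s$ by $F_{E_s}(1)=1$ and
$$
F_{E_s}(x)=\min\Big\{1,\ \max_{-1=a_0<a_1<\dots<a_r\le x}\ \sum_{j=1}^rL(a_{j-1},a_j)\Big\}\qquad(0\le x<1).
$$
The maximum ranges over chains of landmarks, including $r=0$. It is a longest-path computation in an acyclic graph. The distribution $E_s$ is supported on the observed values and $1$, and $E_{s+1}\preceq E_s$.

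To measure the error relevant to probe $s$, let $\rho_s$ be the smallest $\rho\in[1/T,1]$ such that
$$
F(x)-F_{E_s}(x)\le\phi_\rho(F(x))\qquad\text{for all }x<c_s.\tag{2}
$$

**Theorem 2.2.** *There is an event $\mathcal G$ of probability at least $1-1/(3nT)$ on which the following holds for every item. Every estimate satisfies $D\preceq E_s$, and for every $r$, the $r$th largest of the numbers $\rho_s$ is at most $C\lambda^5/r$.*

*Proof.* **Step 1: confidence bounds.** Index a pair of landmarks by the probes at which they first appear. Whether a later probe tests the pair is decided before its value is drawn. Given the history when the pair appears, the successive test outcomes therefore form an initial segment of an i.i.d. Bernoulli sequence with mean $p=D((a,b])$. By (1) and a union bound, $|\widehat p_N-p|\le\phi_{\lambda/N}(p)$ for all pairs and all $N$, except with probability $2T^3e^{-\lambda}$.

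On this event $L(a,b)\le p$, so $D\preceq E_s$. Put $d=p-\underline p_N$ and $\kappa=\lambda/N$. Since $u(1-u)$ is $1$-Lipschitz,
$$
d\le\phi_\kappa(p)+\phi_\kappa(\underline p_N)\le2\phi_\kappa(p)+\sqrt{2\kappa d}\le2\phi_\kappa(p)+\kappa+d/2 .
$$
Thus, after $N$ tests,
$$
p-L(a,b)\le6\sqrt{\lambda p(1-p)/N}+6\lambda/N.\tag{3}
$$

**Step 2: anchors.** A *scale* is a power of $1/4$ in $[1/(240T),1]$. There are at most $\lambda$ scales. A *window* of scale $\ell$ is an interval $I=(\theta-\ell,\theta)\subseteq(0,1)$ with $\theta$ a multiple of $\ell$. There are at most $320T$ windows. Probe $s$ *covers* $I$ if $F(c_s-)\ge\theta$.

Covering is decided before $\xi_s$ is drawn. Hence the probability that $I$ is covered $\lceil\lambda/\ell\rceil$ times before any covering probe has $\xi_s\in I$ is at most $e^{-\lambda}$. Let $\mathcal G$ be the event that none of these failures, and no failure from Step 1, occurs for any item. Then
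$$
\Pr(\mathcal G^c)\le322nT^3e^{-\lambda}\le1/(3nT).
$$
We work on $\mathcal G$ from now on.

The *anchor* of $I$ is the value $a$ of the first covering probe with $\xi_s\in I$. By the definition of $F^{-1}$,
$$
F(a)>\theta-\ell,\qquad a\le x\ \text{ if }F(x)\ge\theta,\qquad a<c\ \text{ if }F(c-)\ge\theta.\tag{4}
$$
In particular, the anchor is a landmark, and every probe that covers $I$ has level above it.

**Step 3: chaining.** Fix scales $\varepsilon\le v$. We claim that at most $16\lambda^4v/\varepsilon^2$ probes $s$ have a point $x<c_s$ for which $u=F(x)$ satisfies
$$
\min\{u,1-u\}\le v\qquad\text{and}\qquad u-F_{E_s}(x)>30\varepsilon.\tag{5}
$$
Consider such $s$ and $x$. For each scale $\ell\in[\varepsilon,v]$ with $u\ge2\ell$, let $I_\ell$ be the window of scale $\ell$ with right endpoint $(\lfloor u/\ell\rfloor-1)\ell$. The window $I_\varepsilon$ exists because $u>30\varepsilon$. We have $I_\ell\subseteq(u-3\ell,u-\ell)$, so these windows move to the right as $\ell$ decreases. Probe $s$ covers all of them.

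Call $I_\ell$ *ready* if at least $3\lambda^3\ell/\varepsilon^2$ earlier probes cover it. Suppose that all these windows are ready. Since $\lceil\lambda/\ell\rceil\le2\lambda^3\ell/\varepsilon^2$, their anchors $a_\ell$ exist. Listed by decreasing scale and preceded by $-1$, they form a nondecreasing chain ending at $a_\varepsilon\le x$. Discard any empty links.

Consider the link ending at $a_\ell$. A probe that covers $I_\ell$ also covers every window to its left. Both ends of the link have therefore appeared after $\lceil\lambda/\ell\rceil$ such probes. By (4), the link has been tested at least $\lambda^3\ell/\varepsilon^2$ times.

The mass $p$ of this link satisfies $p(1-p)\le12\ell$. Indeed, if $\ell<v$, the CDF at its left end exceeds $u-12\ell$. This also holds when $I_{4\ell}$ does not exist, since then $u<8\ell$. If $\ell=v$, then $p\in(u-3v,u]$, so $\min\{p,1-p\}\le4v$. By (3), the lower bound for the link falls short of its mass by at most
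$$
6\sqrt{12}\,\frac{\varepsilon}{\lambda}+\frac{6\varepsilon^2}{\lambda^2\ell}\le\frac{27\varepsilon}{\lambda}.
$$
There are at most $\lambda$ links, and $F(a_\varepsilon)>u-3\varepsilon$. Hence $F_{E_s}(x)\ge u-30\varepsilon$, contradicting (5).

So probe $s$ covers some $I_\ell$ that is not ready. As $u$ ranges over $[0,v]\cup[1-v,1]$, at most $4v/\ell$ windows of scale $\ell$ arise. Each is covered at most $4\lambda^3\ell/\varepsilon^2$ times before it becomes ready. Summing over scales proves the claim.

**Step 4: sorting.** Fix $\rho\in[1/T,1]$. If $\rho_s>\rho$, some $x<c_s$ violates (2). Put $u=F(x)$. Let $v$ be the smallest scale that is at least $\max\{\rho,\min\{u,1-u\}\}$, and let $\varepsilon$ be the largest scale that is at most $\sqrt{\rho v}/60$. Then $\sqrt{\rho v}/240\le\varepsilon\le v$ and $\phi_\rho(u)\ge\sqrt{\rho v}/2\ge30\varepsilon$, so (5) holds.

Summing the claim over $v$ gives $|\{s:\rho_s>\rho\}|\le C\lambda^5/\rho$. For $\rho<1/T$ this inequality is trivial. The theorem follows. ∎

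### 2.2 The Online Algorithm and Its Analysis

> **Algorithm 1.** In each round $t$:
> 1. Compute the estimate $E_i^t$ of Section 2.1 from all earlier probes of each item $i$.
> 2. Execute $\sigma^t=\mathcal O(\mathbf E^t)$, where $\mathbf E^t=\prod_iE_i^t$.

Fix $\beta\in(0,1/2]$, a policy, and a product distribution $\mathbf P$. For a probe of item $i$ with continuation function $g$ under $\mathbf P$, define
$$
w=\int g\,dP_i,\qquad f=(1+2\beta w)(g-w),\qquad
\Gamma=-\int f\,dD_i-\frac\beta4\int f^2dD_i.\tag{6}
$$
We call $\Gamma$ the *charge* of the probe. Note that $|f|\le2$, $\int f\,dP_i=0$ and $\Gamma\le2$.

**Lemma 2.3 (Stability).** *We have $R(\sigma\mid\mathbf P)-R(\sigma\mid\mathbf D)\le\beta+\mathbb E\sum\Gamma$, where the sum is over the probes in an execution of $\sigma$ under $\mathbf D$.*

**Lemma 2.4.** *If $g:[0,1]\to[0,1]$ is nondecreasing and constant on $[c_s,1]$, then*
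$$
\int g\,d(E_s-D)\le3\lambda\sqrt{\rho_s\operatorname{Var}_D(g)}+3\rho_s .
$$

All our upper bounds use Lemma 2.3 in the same way. Suppose that $\mathbf P^t$ is determined before round $t$ is executed, and compute the charges of round $t$ under $\mathbf P^t$. Suppose also that, on $\mathcal G$, we have $\alpha\,\mathrm{OPT}(\mathbf D)\le R(\sigma^t\mid\mathbf P^t)$ for every $t$, and the total charge is at most a constant $B\ge0$. Applying the lemma conditionally on the history before each round gives
$$
\mathbb E[\alpha\text{-}R(T)]\le\beta T+B+(T+2nT)\Pr(\mathcal G^c)\le\beta T+B+1.\tag{7}
$$
We derive the theorem first and then prove the two lemmas.

*Proof of Theorem 2.1.* Take $\mathbf P^t=\mathbf E^t$. On $\mathcal G$, up-monotonicity gives
$$
\alpha\,\mathrm{OPT}(\mathbf D)\le\alpha\,\mathrm{OPT}(\mathbf E^t)\le R(\sigma^t\mid\mathbf E^t).
$$
By sequential monotonicity and Lemma 2.4, the $s$th probe of an item has charge at most
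$$
3\lambda\Big(\rho_s\int f^2dD\Big)^{1/2}+6\rho_s-\frac\beta4\int f^2dD\le\frac{10\lambda^2\rho_s}\beta .
$$
Theorem 2.2 gives $\sum_s\rho_s\le C\lambda^6$, so (7) holds with $B=Cn\lambda^8/\beta$. Choose $\beta=\lambda^4\sqrt{n/T}$. If this exceeds $1/2$, the trivial bound $T$ suffices. ∎

*Proof of Lemma 2.3.* Let $\psi(z)=z+\beta z^2$. At a probe,
$$
\psi(w)-\psi(g(y))=-f(y)-\beta(g(y)-w)^2\le-f(y)-\tfrac\beta4f(y)^2 .
$$
The conditional expected decrease of $\psi(W)$ is therefore at most $\Gamma$. At a chance move it is at most zero, by convexity. The process $W$ starts at $R(\sigma\mid\mathbf P)$ and ends at the realized reward. Summing, and using $z\le\psi(z)\le z+\beta$ on $[0,1]$, proves the lemma. ∎

*Proof of Lemma 2.4.* Write $\rho=\rho_s$. For $y\in[g(0),g(1))$, the set $\{g\le y\}$ is an initial interval contained in $[0,c_s)$. Put $u_y=D(g\le y)$. By (2) and its left limits,
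$$
\int g\,d(E_s-D)=\int_{g(0)}^{g(1)}\big(u_y-E_s(g\le y)\big)dy\le\rho+\int_{g(0)}^{g(1)}\sqrt{2\rho u_y(1-u_y)}\,dy .
$$
Levels with $\min\{u_y,1-u_y\}\le\rho$ contribute at most $2\rho$ to the last integral. The others fall into at most $\lambda$ classes of the form $u_y\in(v/2,v]$ or $1-u_y\in(v/2,v]$, where $v\le1/2$ is a power of $1/2$. If $y<y'$ lie in one class, then
$$
\operatorname{Var}_D(g)\ge u_y(1-u_{y'})(y'-y)^2\ge v(y'-y)^2/4 .
$$
Each class thus contributes at most $\sqrt{2\rho v}\cdot2\sqrt{\operatorname{Var}_D(g)/v}\le3\sqrt{\rho\operatorname{Var}_D(g)}$. ∎

**Remark 2.5 (Direction of censoring).** By reflection, our results also cover down-monotone problems in which probes reveal $\max\{X_i,c\}$. In both cases the hidden values are the favorable ones.

For arbitrary distributions, this restriction is necessary. Suppose a policy may either stop with reward $1/2$, or probe one item at a level $c<1$ and earn $\mathbf 1\{X<c\}$. Run any learner on the point mass at $1$. There is $z<1$ such that, with probability at least $1/2$, none of its levels exceeds $z$. On this event it behaves identically on the point mass at $z$, where the optimal value is $1$. Its expected regret there is at least $T/4$.

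## 3 Strongly and Weakly Monotone Stochastic Optimization

We now drop sequential monotonicity.

**Theorem 3.1.** *Consider an up-monotone problem with an $\alpha$-approximation oracle $\mathcal O$.*

*(a) If $\mathcal O$ is strongly monotone, then for every $\mathbf D$, Algorithm 1 satisfies*
$$
\mathbb E[\alpha\text{-}R(T)]\le Cn^{3/4}\sqrt T\log^5(2nT).
$$

*(b) Let $\mathcal O$ be arbitrary. If each $D_i$ is supported on a known set of $k$ points that includes $1$, then Algorithm 2 below satisfies*
$$
\mathbb E[\alpha\text{-}R(T)]\le C\big(n^{3/4}+n^{1/4}\log k\big)\sqrt T\log^5(2nT).
$$

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for all large $n$, some problem with $n$ items and finitely many policies has the following properties.*

*(a) Every feasible policy satisfies $R(\sigma\mid\mathbf P)\le R(\sigma\mid\mathbf Q)$ whenever $\mathbf P\preceq\mathbf Q$. In particular, the problem is up-monotone and every oracle is strongly monotone.*

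*(b) For every learner and every $T\le c(n/\log n)^{3/2}$, some product distribution on a fixed known support of size at most $\sqrt n$ gives $\mathbb E[R(T)]\ge T/2$.*

For the upper bounds we may assume $T\ge n^{3/2}$, since otherwise $T\le n^{3/4}\sqrt T$. Set
$$
\gamma=\frac{\sqrt n}T,\qquad\beta=\frac{n^{3/4}}{2\sqrt T},\qquad\eta=\frac\beta{12}.
$$

### 3.1 Auxiliary Distributions

Fix an item. Let $\bar D$ be the shaded distribution of Lemma 1.5, with CDF $\bar F$. We obtain a distribution that dominates $E_s$ by moving some more mass of $\bar D$ to $1$. We take this mass from places that few probes can see.

**Lemma 3.3.** *There are distributions $U_s$, determined by $D$ and $E_s$ and supported on $\operatorname{supp}(D)\cup\{1\}$, with the following properties.*

*(i) $E_s\preceq U_s$.*

*(ii) $\sum_sd_{\rm TV}(U_s,U_{s+1})\le\lambda$.*

*(iii) Let $\tau_s$ be the total variation distance between the laws of $\min\{X,c_s\}$ under $U_s$ and under $\bar D$. On $\mathcal G$, we have $\sum_s\tau_s\le C\lambda^5/\sqrt\gamma$.*

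*Proof.* For $\varepsilon\in\{1/2,1/4,1/8,\dots\}$, let
$$
\theta_{s,\varepsilon}=\inf\{F_{E_s}(x)+\varepsilon:\ 0\le x<1,\ \bar F(x)>F_{E_s}(x)+\varepsilon\},
$$
with $\theta_{s,\varepsilon}=1$ if the set is empty. Let $A_s$ be the union of the intervals $(\theta_{s,\varepsilon},\theta_{s,\varepsilon}+\varepsilon]\cap[0,1]$. These intervals are disjoint, because $\theta_{s,2\varepsilon}\ge\min\{1,\theta_{s,\varepsilon}+\varepsilon\}$.

For uniform $\xi$, let $U_s$ be the law of the variable that equals $1$ if $\xi\in A_s$ and $\bar F^{-1}(\xi)$ otherwise. For $x<1$,
$$
F_{U_s}(x)=\bar F(x)-\big|A_s\cap[0,\bar F(x)]\big| .
$$

(i) Suppose $d=\bar F(x)-F_{E_s}(x)>0$, and choose $\varepsilon$ with $\varepsilon<d\le2\varepsilon$. For every $\varepsilon'\le\varepsilon$ we have $\theta_{s,\varepsilon'}\le F_{E_s}(x)+\varepsilon'$. The intervals with $\varepsilon'<\varepsilon$ therefore lie in $[0,\bar F(x)]$, and their lengths sum to $\varepsilon$. The interval for $\varepsilon$ contributes at least $d-\varepsilon$ more. Hence $F_{U_s}(x)\le F_{E_s}(x)$. If $d\le0$, this inequality is immediate.

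(ii) Each $\theta_{s,\varepsilon}\in[0,1]$ is nondecreasing in $s$, since $F_{E_s}$ is. Therefore
$$
\sum_sd_{\rm TV}(U_s,U_{s+1})\le\sum_s|A_s\triangle A_{s+1}|\le\sum_\varepsilon2\min\{1,T\varepsilon\}\le\lambda .
$$

(iii) The coupling through $\xi$ gives $\tau_s\le|A_s\cap[0,\bar F(c_s-)]|$. Put $d_s=\sup_{x<c_s}(\bar F(x)-F_{E_s}(x))_+$.

If the interval for $\varepsilon$ meets $[0,\bar F(c_s-)]$, then some $x$ satisfies $F_{E_s}(x)+\varepsilon<\min\{\bar F(x),\bar F(c_s-)\}$. If $x\ge c_s$, replace it by a point just below $c_s$. In either case we find $\varepsilon<d_s$. Summing over such $\varepsilon$ gives $\tau_s\le2d_s$.

By (2), $d_s=0$ if $\rho_s\le\gamma$, and $d_s\le2\sqrt{\rho_s}$ always. Theorem 2.2 now gives
$$
\sum_s\tau_s\le\sum_{r\le C\lambda^5/\gamma}4\sqrt{C\lambda^5/r}\le C\lambda^5/\sqrt\gamma .\qquad∎
$$

Let $|f|\le2$ be constant on $[c_s,1]$. Replacing $U_s$ by $\bar D$ changes the integral of $f$, or of $f^2$, by at most $4\tau_s$. Lemmas 1.5 and 1.6 then give
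$$
\int f\,d(U_s-D)\le\eta\int f^2dD+4\tau_s+\frac{C\gamma\lambda}\eta,\tag{8}
$$
$$
\int f^2dU_s\le2\int f^2dD+4\tau_s+C\gamma\lambda.\tag{9}
$$
On $\mathcal G$, summing over all items and probes,
$$
\sum\Big(\tau_s+\frac{\gamma\lambda}\eta\Big)\le Cn\Big(\frac{\lambda^5}{\sqrt\gamma}+\frac{T\gamma\lambda}\eta\Big)\le Cn^{3/4}\sqrt T\,\lambda^5.\tag{10}
$$

### 3.2 Regret under Strong Monotonicity

*Proof of Theorem 3.1(a).* Let $\mathbf U^t$ be the product of the auxiliary distributions corresponding to $\mathbf E^t$. It is determined before round $t$. On $\mathcal G$,
$$
\alpha\,\mathrm{OPT}(\mathbf D)\le R(\sigma^t\mid\mathbf E^t)\le R(\sigma^t\mid\mathbf U^t),
$$
where the second inequality uses Lemma 3.3(i) and strong monotonicity.

Compute the charges under $\mathbf P^t=\mathbf U^t$. Then $\int f\,dU_s=0$, so (8) and $\eta\le\beta/4$ give $\Gamma\le4\tau_s+C\gamma\lambda/\eta$. Apply (10) and (7). ∎

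### 3.3 Arbitrary Approximation Oracles

Without strong monotonicity, we cannot pass from $\mathbf E^t$ to $\mathbf U^t$ in the analysis. Instead, the learner chooses the oracle's input by an online algorithm that competes with the unknown sequence $\mathbf U^t$.

> **Algorithm 2.** Initialize each $\bar P_i$ to the uniform distribution on the known support of item $i$. In each round $t$:
> 1. Compute each $E_i^t$. Let $P_i^t$ minimize $\mathrm{KL}(P\|\bar P_i)$ over distributions $P\succeq E_i^t$ on that support.
> 2. Execute $\sigma^t=\mathcal O(\mathbf P^t)$.
> 3. For each probed item $i$, form $f$ as in (6) from its continuation function under $\mathbf P^t$, and set
> $$\bar P_i(y)\leftarrow\Big(1-\frac1{2T}\Big)P_i^t(y)\big(1-\eta f(y)\big)+\frac1{2kT}.$$

The update is a probability distribution, because $\int f\,dP_i^t=0$ and $\eta|f|\le1/2$.

*Proof of Theorem 3.1(b).* On $\mathcal G$ we have $\mathbf D\preceq\mathbf E^t\preceq\mathbf P^t$, so $\alpha\,\mathrm{OPT}(\mathbf D)\le R(\sigma^t\mid\mathbf P^t)$. It remains to bound the charges.

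Fix an item, and let $\bar P_s,P_s,f_s$ be the objects used at its $s$th probe. Write $\Psi(U,P)=\sum_yU(y)\log(1/P(y))\ge0$. Since $U_s\succeq E_s$, Lemma 1.7 gives $\Psi(U_s,P_s)\le\Psi(U_s,\bar P_s)$. Using $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we obtain
$$
\Psi(U_s,\bar P_{s+1})\le\Psi(U_s,\bar P_s)+\frac1T+\eta\int f_s\,dU_s+\eta^2\int f_s^2\,dU_s .
$$
Moreover, $\bar P_{s+1}(y)\ge1/(2kT)$, so
$$
\Psi(U_{s+1},\bar P_{s+1})\le\Psi(U_s,\bar P_{s+1})+\log(2kT)\,d_{\rm TV}(U_s,U_{s+1}).
$$
Sum these inequalities, using $\Psi(U_1,\bar P_1)=\log k$ and Lemma 3.3(ii). This gives
$$
-\sum_s\int f_s\,dU_s\le\frac{C\lambda\log(2kT)}\eta+\eta\sum_s\int f_s^2\,dU_s .
$$
Now apply (8) on the left and (9) on the right:
$$
-\sum_s\int f_s\,dD\le\frac{C\lambda\log(2kT)}\eta+3\eta\sum_s\int f_s^2\,dD+C\sum_s\Big(\tau_s+\frac{\gamma\lambda}\eta\Big).
$$
Since $3\eta=\beta/4$, the middle term cancels the quadratic term of the charges. By (10), the total charge over all items is at most
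$$
Cn^{1/4}\sqrt T\,\lambda\log(2kT)+Cn^{3/4}\sqrt T\,\lambda^5
$$
on $\mathcal G$. The result follows from (7). ∎

**Computation.** Step 1 solves a convex program in $k$ variables for each item. In Step 3, the continuation function can be estimated by simulating $\sigma^t$ under the known distribution $\mathbf P^t$. With $\operatorname{poly}(n,k,T)$ simulations, all estimates have uniform error at most $1/(nT)$, except with probability $1/(nT)$. The bound on the charges holds for any functions into $[0,1]$ that are constant on $[c_s,1]$, so it applies to the estimates. Each true charge differs from its estimate by $O(1/(nT))$. The expected regret bound therefore increases by $O(1)$.

### 3.4 A Limitation of Strong Monotonicity

We prove Theorem 3.2. Each policy evaluates a monotone function correctly with high probability under every product distribution. It decides how high to probe, however, by a sequence of non-monotone tests.

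**The policy class.** Ignoring at most three items, assume that $4$ divides $n$. Let
$$
K=\big\lfloor c_0\sqrt{n/\log n}\big\rfloor,\qquad N=\frac n{8K^2},
$$
where $c_0>0$ is a small absolute constant. Values lie in $\{1,\dots,2K\}$. To embed the problem in $[0,1]$, divide by $2K$ and let policies round observations down to the grid, treating smaller values as the lowest grid point.

There is one policy for each sequence $B=(B_1,\dots,B_K)$ of subsets of $[n]$ of size $n/4$. Its *main branch* is as follows.

1. A chance move labels the items independently. Label $0$ has probability $1/2$, and each label $j\in[K]$ has probability $1/(2K)$.
2. For $j=1,2,\dots$, probe the items of $B_j$ with label $j$ at level $2j$. Let $Z_j$ be the number of them with value exactly $2j-1$. *Gate $j$ is open* if $Z_j\le N/10$. Stop at the first closed gate $J$, and put $J=K+1$ if there is none.
3. Probe all items with label $0$ at level $\min\{2J-1,2K\}$.

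We regard $Z_j$ as defined even if gate $j$ is not reached. For $j\le K$, put
$$
\widehat F_j(z)=\frac8n\,\big|\{i\in B_j:\ i\text{ has label }0,\ X_i\le z\}\big|,
$$
and define the events
$$
\mathsf A_j=\Big\{\widehat F_j(2j-1)\le\frac{j-1+1/80}K\Big\},\qquad
\mathsf S_j=\Big\{\widehat F_j(2j-2)\le\frac{j-1-1/80}K\Big\}.
$$
Let $\mathsf S_{K+1}$ be the sure event. The reward $r$ of the main branch is $1$ if
$$
\mathsf A_1\cap\dots\cap\mathsf A_{j-1}\cap\mathsf S_j\tag{11}
$$
holds for some $j\le J$, and is $0$ otherwise. Step 3 reveals enough to evaluate it.

The policy follows its main branch with probability $1-n^{-2}$. Otherwise it follows a *rare branch*: it fully observes one uniformly random item $i$ and earns $X_i/(2K)$.

**Concentration.** Under a product distribution $\mathbf Q$, let $F_j(z)=\mathbb E\widehat F_j(z)$. This is the average CDF of the items in $B_j$. Put $p_j=F_j(2j-1)-F_j(2j-2)$, so that $\mathbb EZ_j=NKp_j$.

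By the Hoeffding and Chernoff bounds, each of the following events has probability at most $2e^{-\Omega(n/K^2)}$. This is at most $n^{-10}$ when $c_0$ is small.

- **(C1)** $|\widehat F_j(z)-F_j(z)|\ge1/(80K)$, for fixed $j$ and $z$.
- **(C2)** Gate $j$ is closed, when $p_j\le1/(20K)$.
- **(C3)** Gate $j$ is open, when $p_j\ge1/(5K)$.

*Proof of Theorem 3.2(a).* Let $r^*$ indicate that (11) holds for some $j\le K+1$. For fixed labels, $r^*$ is coordinatewise nondecreasing in the values, and $r\le r^*$.

If $r<r^*$, then $J\le K$, the event $\mathsf A_J$ holds, $\mathsf S_J$ fails, and gate $J$ is closed. For a fixed index $j$, this combination has probability at most $2n^{-10}$ under every $\mathbf Q$. When $p_j\le1/(20K)$, this follows from (C2). Otherwise it follows from (C1), since $\mathsf A_j\setminus\mathsf S_j$ forces $\widehat F_j(2j-1)-\widehat F_j(2j-2)<1/(40K)$. Hence
$$
0\le\mathbb E_{\mathbf Q}[r^*-r]\le n^{-9}\qquad\text{for every product distribution }\mathbf Q.\tag{12}
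$$

Fix all marginals except the $i$th, and change $X_i$ from the constant $y$ to the constant $y+1$. Both distributions are products. By (12), the expected reward of the main branch falls by at most $n^{-9}$. The rare branch adds $n^{-2}/(2Kn)>n^{-9}$. The conditional expected reward of the policy is thus nondecreasing in $X_i$. Replacing the marginals one at a time proves (a). ∎

*Proof of Theorem 3.2(b).* Draw independent uniform bits $\omega_{ij}$ for $i\in[n]$ and $j\in[K]$. Under $\mathbf D_\omega$, item $i$ draws a uniform *cell* $Y_i\in[K]$ and takes the value
$$
X_i=2Y_i-1+\omega_{i,Y_i}.
$$
For every choice of $B_j$, we have $F_j(2j-2)=(j-1)/K$, and $Kp_j$ is the fraction of items $i\in B_j$ with $\omega_{ij}=0$.

With probability $1-o(1)$, each column $\omega_{\cdot j}$ has at least $n/4$ ones. Choose each $B_j$ among them. Then every gate is open, and by (C1) all events $\mathsf A_j$ hold with probability $1-o(1)$. Thus $\mathbb E_\omega\,\mathrm{OPT}(\mathbf D_\omega)=1-o(1)$.

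Now fix a learner and $T\le K^3/8$. The rare branch occurs within $T$ rounds with probability $o(1)$. We may therefore analyze the process in which it never occurs.

After each round, disclose to the learner:

- all labels and cells;
- the entire columns $\omega_{\cdot j}$ for $j<J$;
- the bits $\omega_{iJ}$ of the items whose label and cell both equal $J$, if $J\le K$.

This information determines the transcript. It can also be generated by reading bits adaptively: read the bits of the items whose label and cell equal $1$; if gate $1$ is open, read the rest of column $1$; and continue. Labels and cells are independent of $\omega$. Hence, given all disclosures, the undisclosed bits remain independent and uniform.

For each round and each $j\le K$, consider three bad events.

1. More than $n/K^2$ items have both label and cell equal to $j$. The mean is $n/(2K^2)$, so the Chernoff bound gives probability at most $n^{-10}$.
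2. The event $\mathsf S_j$ holds. By (C1), this has probability at most $n^{-10}$.
3. At most $n/8$ bits of column $j$ were disclosed before the round, yet gate $j$ is open. Here $B_j$ contains at least $n/8$ items with undisclosed bits. Except with probability $e^{-\Omega(n)}$, at least $n/20$ of these bits are zero, and then $p_j\ge1/(5K)$. By (C3), this event has probability at most $2n^{-10}$.

With probability $1-o(1)$, no bad event occurs in any round. In that case, a positive reward requires $J=K+1$.

Before the first round with $J>j$, bits of column $j$ are disclosed only in rounds with $J=j$, and at most $n/K^2$ at a time. Passing gate $j$ requires more than $n/8$ disclosed bits, and hence more than $K^2/8$ such rounds. These sets of rounds are disjoint for different $j$. Reaching $J=K+1$ therefore takes more than $K^3/8$ rounds.

Thus the learner earns nothing with probability $1-o(1)$. Its expected regret, averaged over $\omega$, is $(1-o(1))T$. Some $\omega$ gives expected regret at least $T/2$, and $K^3/8=\Theta((n/\log n)^{3/2})$. ∎

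## 4 Applications

In this section $G$ denotes the range of the reward. A strongly monotone exact oracle makes a problem up-monotone, since $\mathrm{OPT}(\mathbf Q)\ge R(\mathcal O(\mathbf P)\mid\mathbf Q)\ge\mathrm{OPT}(\mathbf P)$ for $\mathbf P\preceq\mathbf Q$.

### 4.1 Single-Resource Revenue Management

Fare classes $1,\dots,n$ arrive in order. With $x$ units left, the seller offers $c\le x$ units to class $i$ at fare $p_i$ and sells $\min\{X_i,c\}$. The optimal future revenue $V_{i+1}$ is concave, and an optimal limit $c$ maximizes $y\mapsto p_iy+V_{i+1}(x-y)$ (Talluri and van Ryzin, 2004, Chapter 2).

A concave function is nondecreasing up to its maximizer, so this oracle is sequentially monotone. Theorem 2.1 gives regret $\widetilde O(G\sqrt{nT})$ for arbitrary demand distributions. The bound of Agarwal et al. (2026) requires discrete demand, and is linear in $n$ and polynomial in the number of demand values.

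### 4.2 Allocation with Monotone Payoffs

The learner chooses a vector $\mathbf c$ from an arbitrary feasible set and observes $\min\{X_i,c_i\}$ for each $i$. For each $\mathbf c$, the payoff is any nondecreasing function of these observations. Examples are the traded volume in the dark-pool problem of Ganchev et al. (2009), and the indicator that total sales reach a target.

Every policy has a coordinatewise nondecreasing reward. The problem is therefore up-monotone and every approximation oracle is sequentially monotone. We obtain $\alpha$-regret $\widetilde O(G\sqrt{nT})$, with no continuity or concavity assumption.

### 4.3 Sequential First-Price Auctions

A bidder with an arbitrary valuation over subsets and a budget faces $n$ consecutive auctions. The highest competing bids $M_i$ are independent. Bidding $b$ wins if $M_i\le b$, and only the winning bid $\max\{M_i,b\}$ is revealed. This is a probe of $X_i=1-M_i$ at level $1-b$.

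The optimal policy can abstain whenever winning would be worse than losing. Its continuation functions are then nondecreasing step functions, and backward induction shows that the problem is up-monotone. With an exact oracle, Theorem 2.1 gives regret $\widetilde O(G\sqrt{nT})$.

### 4.4 Network Revenue Management

Each request of class $i$ consumes a bundle of resources, and demands take $k$ known integer values. The seller observes demand only up to the amount its remaining stock could serve, and may accept any part of it.

The optimal continuation value is a maximum over a set that grows with demand, so the problem is up-monotone. The exact dynamic program has exponentially many states. Theorem 3.1(b) converts *any* polynomial-time $\alpha$-approximation whose policies run in polynomial time into a polynomial-time learner with $\alpha$-regret $\widetilde O(Gn^{3/4}\sqrt T)$.

## 5 Concluding Remarks

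Under censored feedback, the best exponent $b$ in a guarantee $\widetilde O(n^b\sqrt T)$ is $1/2$ for sequentially monotone oracles and $3/4$ for strongly or weakly up-monotone problems. In no case is polynomial dependence on the support size needed.

Three questions remain. First, our bounds with exponent $3/4$ match at horizons near $n^{3/2}$, and we have not determined the minimax regret at much longer horizons. It may be as small as $\widetilde O(\sqrt{nT}+n^{3/2})$. Second, we do not know whether the lower bound persists without chance moves. Third, when censoring hides the unfavorable values, Remark 2.5 rules out a guarantee for arbitrary distributions. It is open whether an oracle-efficient learner can achieve logarithmic dependence on the support size in that case.

## References

- J. Abernethy, K. Amin and R. Zhu. Threshold bandits, with and without censored feedback. *NeurIPS*, 2016.
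- A. Agarwal, R. Ghuge, V. Nagarajan and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2026. Preliminary version in *FOCS*, 2024.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- C. Dann, Y. Mansour and M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.
- K. Ganchev, M. Kearns, Y. Nevmyvaka and J. Wortman Vaughan. Censored exploration and the dark pool problem. *UAI*, 2009.
- C. Guo, Z. Huang, Z. G. Tang and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021.
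- Y. Han, Z. Zhou and T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795, 2020.
- T. Harada, Y. Kawase and H. Sumita. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
- E. Kaplan and P. Meier. Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, 1958.
- C. Lyu, H. Zhang and L. Xin. UCB-type learning algorithms with Kaplan–Meier estimator for lost-sales inventory models with lead times. *Operations Research*, 2024.
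- S. Ross and J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. *ICML*, 2012.
- K. Talluri and G. van Ryzin. *The Theory and Practice of Revenue Management*. Kluwer, 2004.
- Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
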